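# The Limits of Interval Pruning in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many eigenvalue computations does it take to rule out the periods of a dynamic network that hold no good community? DiTursi, Ghosh and Bogdanov prune among the $\Theta(T^2)$ intervals of a timeline with $O(T\log T)$ of them, and measure the success rate experimentally. We determine what can be guaranteed by algorithms that, like their pruning stage, see only node volumes and solutions of static problems on aggregated intervals. Our bounds are worst-case, for a fixed length-normalization exponent $\alpha>0$, and the hard instances have $O(T^2)$ nodes.

Suppose that every interval whose score is at least $c$ times the pruning threshold must be pruned. With eigenvalues alone this takes $\Theta(T^2)$ computations for every constant $c$. If eigenvectors are also returned, it takes $\Theta(T^2)$ for $c<4$ and $\Theta(T\log^2T)$ for $c>4$. Storing the answer, however it is computed, takes $\Theta(T^2)$ bits for $c<2$ and $\Theta(T\log^2T)$ bits for $c>2$. For finding the community of lowest temporal conductance, with polynomially bounded weights, the number of static instances needed drops from quadratic to near-linear at the approximation factor $2^{\min(\alpha,1)}$.

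## I. Introduction

*If a period of a dynamic network is far from containing a good community, can we discover this without examining that very period?* The question comes from the PHASR method of DiTursi, Ghosh and Bogdanov [1], which looks for a node set and a time interval of low temporal conductance. PHASR computes the second normalized Laplacian eigenvalue $\lambda_2$ on a few intervals. It combines these values with node volumes into lower bounds for all other intervals, and discards those whose bound is too high. In the experiments of [1] this removes from about 55% to over 95% of the intervals.

No guarantee is given on which intervals get discarded. One might hope to obtain one from a sharper composite bound, or from an adaptive choice of intervals. We show that neither helps: to discard every interval that is above the threshold by a factor $c$, one needs quadratically many eigenvalues, however large the constant $c$ is.

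Eigenvectors change the answer. A good community usually stays good, up to a factor of about 2, when one end of its interval is trimmed. The eigenvector tells us which end, while the eigenvalue does not. This factor is lost once when pruning intervals and once when deciding to keep them. We prove that both losses are unavoidable.

Call one static computation on an aggregated interval a *probe*. For fixed $\alpha>0$, our contributions are the following.

- **Complete pruning.** Eigenvalue probes alone require $\Theta(T^2)$ computations for every $c$ (Theorem 5). With eigenvectors, the number is $\Theta(T^2)$ for $c<4$ and $\Theta(T\log^2T)$ for $c>4$ (Theorems 3, 6, 8). So $O(T\log T)$ probes give no constant $c$ in either model.
- **Storage.** Describing a correct pruned set takes $\Theta(T^2)$ bits for $c<2$ and $\Theta(T\log^2T)$ bits for $c>2$ (Theorems 2, 7, 8).
- **Almost complete pruning.** If $o(T^2)$ prunable intervals may be missed in expectation, then $O(T\log T)$ eigenvalues suffice for $c>2$. For $c<2$, $\Omega(T^2)$ probes are needed even with eigenvectors (Theorems 1, 7).
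- **The best community.** Approximating the lowest temporal conductance within a factor below $2^{\min(\alpha,1)}$ takes $\Omega(T^2)$ probes. For any larger factor, $O(T\log^2T)$ conductance probes suffice when weights are polynomially bounded (Theorems 4, 9).

The first three results hold for conductance as well as for $\lambda_2$. The storage bounds apply to all algorithms. The probe bounds are not running-time lower bounds for algorithms that read individual edges.

## II. Related work

**Temporal communities.** The closest work is [1], which introduced the objective, the spectral pruning rule, and the grouping of intervals with a common start. Our groups refine theirs by also using volumes and common ends. Temporal cuts [2] and span-cores [3] optimize other objectives, and the temporal conductance of [4] is a different quantity, used to analyze the voter model. Chen and Zheng [5] study the limits of spectral pruning for subgraph matching. We know of no earlier lower bound for the pruning problem of [1].

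**Queries on time windows.** Bannister et al. [6] answer connectivity and degree queries on arbitrary windows of an edge sequence in linear space. Online row sampling [7] maintains a spectral sparsifier of a growing graph, whose size depends on the number of nodes. Our upper bounds do not depend on the number of nodes.

**Sliding windows.** Geometric checkpoints underlie the smooth histograms of Braverman and Ostrovsky [8]. Krauthgamer and Reitblat [9] extend them to a $(2+\varepsilon)$-approximation of monotone subadditive functions. Our factor 2 has the same origin: one of two pieces carries half of the total. Our score, however, is not monotone in the interval.

**Borrowed techniques.** Covering an interval by two blocks of power-of-two length is standard for range minima [10]. Lemma 1 needs only one end of an interval to be light, which is the idea of semi-separated pair decompositions [11]. Probing a central element is the classical way to search a partial order [12].

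## III. Problem definition

A dynamic network has a node set $V$, a timeline $\{1,\dots,T\}$ and symmetric edge weights $w(u,v,t)\ge0$. We assume that every node has positive volume (weighted degree) at every time. For an interval $I$, the quantities $w(u,v,I)$, $\mathrm{vol}(u,I)$, $\mathrm{vol}(C,I)$ and $\mathrm{cut}(C,I)$ are sums over $t\in I$. We write $\mathrm{vol}(I)$ for $\mathrm{vol}(V,I)$.

Let $\gamma(I)$ be either $\lambda_2$ of the normalized Laplacian of the aggregated graph, or its conductance
$$\min_{\emptyset\ne C\subsetneq V}\frac{\mathrm{cut}(C,I)}{\min(\mathrm{vol}(C,I),\mathrm{vol}(\bar C,I))}.$$
Results hold for both choices unless stated otherwise. The *score* of $I$ is
$$f(I)=|I|^{-\alpha}\gamma(I),$$
where $|I|$ is the number of timestamps in $I$. The normalization in [1] uses $|I|-1$; we use $|I|$ so that single timestamps have a score.

**Problem 1 [$c$-pruning].** *Given $\theta>0$, output a set of intervals that contains every $I$ with $f(I)\ge c\theta$ and no $I$ with $f(I)<\theta$.*

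**Problem 2 [$c$-best interval].** *Output an interval $I$ with $f(I)\le c\min_J f(J)$.*

The spectral rule of [1] corresponds to Problem 1 for $\lambda_2$, with $\theta$ equal to twice the best temporal conductance found so far. For conductance, Problem 2 is the approximate version of their optimization problem: solving the static problem on $I$ then gives the community.

An algorithm knows all volumes $\mathrm{vol}(u,t)$ and may compute without limit. It learns anything else through probes, which it may choose adaptively.

- A *value probe* of $I$ returns $f(I)$.
- A *witness probe* also returns a minimizer, that is, an eigenvector or an optimal node set. The algorithm must work whichever minimizer is returned.

Given its threshold, the pruning stage of PHASR uses only value probes. We call an algorithm *sound* if it never prunes an interval with $f(I)<\theta$. Throughout, $\alpha>0$ and $c\ge1$ are constants, on which hidden constants may depend, and $T$ is sufficiently large.

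## IV. Methods

This section gives the upper bounds, and Section V matches them. Longer proofs are in the Appendix.

### A. Preliminaries

Set $p=1$ for conductance and $p=2$ for $\lambda_2$. For $x\in\mathbb R^V$ define
$$E_I(x)=\sum_{\{u,v\}}w(u,v,I)|x_u-x_v|^p,\qquad D_I(x)=\min_{a\in\mathbb R}\sum_u \mathrm{vol}(u,I)|x_u-a|^p,$$
and $N_I(x)=|I|^\alpha D_I(x)$. Then
$$f(I)=\min_x \frac{E_I(x)}{N_I(x)}.$$
For $p=1$ the minimum is over indicator vectors of nonempty proper subsets, and this restates the definition. For $p=2$ it is over nonconstant vectors, and this is the variational formula for $\lambda_2$ [13, Ch. 1]. A *witness* is a minimizing $x$. For $p=2$ it is obtained by dividing entry $u$ of the eigenvector by $\sqrt{\mathrm{vol}(u,I)}$.

For fixed $x$, both $E_I(x)$ and $N_I(x)$ can only increase when $I$ grows.

### B. Overlapping bounds for groups of intervals

The denominator $N_I$ is not subadditive over disjoint intervals, since a set can be heavy in one of them and its complement in the other. A suitable overlap nearly restores subadditivity, for any range of weights.

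**Lemma 1 [Two-sided groups].** *Fix $K>2$. From the volumes alone, one can partition the intervals into* start groups*, whose members share a start, and also into* end groups*, whose members share an end, so that the following hold.*

1. *The value $k=\lfloor\log_2|I|\rfloor$ is constant on each group, and there are $O(T)$ groups for each $k$.*
2. *If $A$ and $B$ are the shortest members of the start group and the end group of $I$, then $N_I(x)\le\frac K2\,(N_A(x)+N_B(x))$ for all $x$.*

*Proof.* See the Appendix. ∎

Let $S=O(T\log T)$ be the total number of groups of both kinds.

**Lemma 2 [Inference from probes].** *For every interval $I$:*

*(a) If $A',B'\subseteq I$ lie in the start group and the end group of $I$ respectively, then $f(I)\ge\min(f(A'),f(B'))/K$.*

*(b) Given a witness of $I$, one can name one of the two groups of $I$ in which every member $J\subseteq I$ has $f(J)\le Kf(I)$.*

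*Proof.* (a) Let $\mu=\min(f(A'),f(B'))$. For every admissible $x$,
$$\mu N_I(x)\le\tfrac K2\big(\mu N_{A'}(x)+\mu N_{B'}(x)\big)\le\tfrac K2\big(E_{A'}(x)+E_{B'}(x)\big)\le KE_I(x).$$

(b) For the witness $x$, one of $N_A(x)$ and $N_B(x)$ is at least $N_I(x)/K$, and the volumes tell us which. Say it is $N_A(x)$. Then $A\subseteq J\subseteq I$ gives $f(J)\le E_I(x)/N_A(x)\le Kf(I)$. ∎

Part (a) alone prunes almost everything, if the probes are placed at random.

**Theorem 1 [Almost complete pruning].** *Let $c>2$ and $2\le r\le T$. There is a sound algorithm that makes at most $rT$ value probes in expectation, and in expectation misses $O(T^2\log r/r)$ of the intervals with $f(I)\ge c\theta$.*

**Theorem 2 [Compact index].** *For $c>2$, every instance has a solution to $c$-pruning that can be described in $O(T\log^2T)$ bits.*

*Proofs.* See the Appendix. ∎

### C. Complete pruning with witnesses

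Let $U$ be a nonempty set of intervals and let $j=\lceil|U|/(2S)\rceil$. Call $I\in U$ *central* if each of its two groups has at least $j$ members of $U$ contained in $I$ and at least $j$ members of $U$ containing $I$, counting $I$ itself.

A central interval exists. Indeed, deleting the $j-1$ shortest and the $j-1$ longest members of $U$ in every group deletes at most $2S(j-1)<|U|$ intervals, and any remaining interval is central.

**Algorithm 1.**

1. Build the groups of Lemma 1 with $K=\sqrt c$.
2. For *side* = start and then *side* = end, repeat the following until $U$ is empty. Here $U$ is the set of intervals that are not *kept* and have no mark for this side.
   - Make a witness probe of a central $I\in U$.
   - If $f(I)\ge K\theta$, give this side's mark to every $J\supseteq I$ in the group of $I$ for this side.
   - Otherwise, declare *kept* every $J\subseteq I$ in the group named by Lemma 2(b).
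3. Prune the intervals that have both marks.

**Theorem 3 [Pruning above factor 4].** *For $c>4$, Algorithm 1 solves $c$-pruning with $O(T\log^2T)$ witness probes.*

*Proof.* By Lemma 2(a), an interval with both marks has score at least $\theta$. By Lemma 2(b), a kept interval has score below $K^2\theta=c\theta$. Hence every interval of score at least $c\theta$ ends with both marks.

Each probe removes at least $|U|/(2S)$ intervals from $U$. Since $|U|\le T^2$, each side takes $O(S\log T)$ probes. ∎

### D. Finding the best interval

Let $W$ be the ratio of the largest to the smallest total volume of a single timestamp.

**Theorem 4 [Best interval].** *(a) For $c>2$, Problem 2 can be solved with $O(T\log T)$ value probes. (b) For conductance and $c>2^\alpha$, it can be solved with $O(T\log T\log(TW))$ value probes.*

*Proof.* See the Appendix. ∎

## V. Worst-case evaluation

Unless soundness is specified, the probe bounds below apply to randomized algorithms that succeed with probability at least $2/3$ on each input. The storage bounds hold even if the decoder knows $\theta$ and all node volumes. All hard instances have connected snapshots, no loops, and edge weights between $1$ and $T^{O(1)}$. The proofs are in the Appendix.

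### A. Hard instances

The next lemma lets us prescribe $\lambda_2$ and conductance exactly, while the node volumes reveal nothing. For a function on timestamps, its value on $I$ denotes its sum over $I$.

**Lemma 3 [Realization].** *Let $\Gamma$ be a nonempty finite set of* items*, with numbers $0<e_g(t)\le d_g(t)$ for $g\in\Gamma$. There is a dynamic network on $4|\Gamma|+5$ nodes, whose node volumes depend only on $d$, such that*
$$\gamma(I)=\min_{g\in\Gamma}\frac{e_g(I)}{d_g(I)}$$
*whenever this minimum is at most $1/2$. In that case, if $g$ attains the minimum, then a vector depending only on $g$ and $p$ is a witness.*

### B. Pruning power

In the first family, an interval is spoiled by one community at its start and another at its end. Repairing only one of them changes no eigenvalue.

**Theorem 5 [Values do not suffice].** *For every $c$, solving $c$-pruning requires at least $T^2/12$ value probes on networks with $O(T)$ nodes.*

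In the second family, the score of any one long interval can be nearly halved, or doubled, with no effect on any other probe.

**Theorem 6 [Factor 4 is necessary].** *For $c<4$, solving $c$-pruning requires $\Omega(T^2)$ witness probes on networks with $O(T^2)$ nodes.*

Within a range smaller than 2, the scores of all long intervals can even be set independently.

**Theorem 7 [Factor 2 is necessary].** *For $c<2$ there is $\beta>0$ such that the following hold on networks with $O(T^2)$ nodes.*

*(a) Describing a solution to $c$-pruning requires $\Omega(T^2)$ bits.*

*(b) On some instance, any sound algorithm that makes $q$ witness probes misses at least $\beta T^2-q$ intervals with $f(I)\ge c\theta$.*

### C. Scalability

Both logarithms in Theorems 2 and 3 are needed.

**Theorem 8 [Two logarithms].** *For every $c$, on networks with $O(T)$ nodes, solving $c$-pruning requires $\Omega(T\log^2T)$ witness probes, and describing a solution requires $\Omega(T\log^2T)$ bits.*

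Finally, the smaller of the two factors in Theorem 4 cannot be improved.

**Theorem 9 [Best interval, lower bound].** *For $c<2^{\min(\alpha,1)}$, Problem 2 requires at least $T^2/3-1$ witness probes on networks with $O(T^2)$ nodes.*

## VI. Conclusions

Pruning from node volumes and $O(T\log T)$ interval eigenvalues, as proposed in [1], can be made almost complete at any factor above 2. It cannot be made complete at any constant factor. With eigenvectors, complete pruning drops from $\Theta(T^2)$ to $\Theta(T\log^2T)$ probes at factor 4. Between factors 2 and 4, a short description of the answer always exists, but finding one can take quadratically many probes.

We have not settled what happens exactly at the thresholds, nor how the bounds improve when the number of nodes is small compared with $T$. For $\alpha<1$, the threshold for Problem 2 is determined here only for conductance with polynomially bounded weights. In the other cases it lies between $2^\alpha$ and $2$.

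## Appendix: Proofs

### Proof of Lemma 1: Two-sided groups

Fix a small $\delta\in(0,1/4]$. For $k=\lfloor\log_2|I|\rfloor$, let $I^-$ and $I^+$ be the prefix and the suffix of $I$ of length $2^k$. Together they cover $I$. Two intervals are in the same start group if they have the same start, the same $k$, and the same values of
$$\big\lfloor\log_{1+\delta}|I|\big\rfloor\quad\text{and}\quad\Big\lfloor\log_{1+\delta}\min\Big(\frac{\mathrm{vol}(I)}{\mathrm{vol}(I^-)},\frac1\delta\Big)\Big\rfloor .$$
End groups are defined symmetrically, using $I^+$. For a fixed endpoint and a fixed $k$, both quantities take a bounded number of values. This proves part 1.

By construction, $I^-\subseteq A\subseteq I$ and $I^+\subseteq B\subseteq I$. Also $|A|,|B|\ge|I|/(1+\delta)$, and
$$(1+\delta)\,\mathrm{vol}(A)\ge\min\big(\mathrm{vol}(I),\mathrm{vol}(I^-)/\delta\big).\tag{1}$$
The same inequality holds for $B$ and $I^+$.

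By symmetry, assume that $\mathrm{vol}(I^+)\ge\mathrm{vol}(I)/2$. Then $(1+\delta)\mathrm{vol}(B)\ge\mathrm{vol}(I)$. Let $P=I\setminus B$. We have $P\subseteq I^-\subseteq A$, so by (1),
$$\mathrm{vol}(P)\le\min\big(\delta\,\mathrm{vol}(I),\mathrm{vol}(I^-)\big)\le\delta(1+\delta)\mathrm{vol}(A).$$
Put $Q=A\cap B=A\setminus P$. Since $\delta\le1/4$, we get $\mathrm{vol}(Q)\ge\frac{11}{16}\mathrm{vol}(A)$, and hence $\mathrm{vol}(P)\le2\delta\,\mathrm{vol}(Q)$.

Fix $x$. Let $a$ and $b$ attain the minima in $D_A(x)$ and $D_B(x)$, and put $Z=(D_A(x)+D_B(x))^{1/p}$. We use the $\ell_p$ norm on pairs $(u,t)$ with weights $\mathrm{vol}(u,t)$. The triangle inequality on $V\times Q$ gives
$$|a-b|\,\mathrm{vol}(Q)^{1/p}\le D_A(x)^{1/p}+D_B(x)^{1/p}\le2Z.$$
Consider the function equal to $x_u-a$ on $V\times P$ and to $x_u-b$ on $V\times B$. Its norm is at most $Z$. It differs from $x_u-b$ only on $V\times P$, where the difference is $b-a$. Therefore
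$$D_I(x)^{1/p}\le Z+|a-b|\,\mathrm{vol}(P)^{1/p}\le\big(1+2\sqrt{2\delta}\big)Z.$$
It follows that $N_I(x)\le(1+\delta)^\alpha(1+2\sqrt{2\delta})^2\,(N_A(x)+N_B(x))$. For small $\delta$ the factor is at most $K/2$. ∎

### Proof of Theorem 1: Almost complete pruning

Take $K=c$, and call $I$ *strong* if $f(I)\ge c\theta$. Probe each interval independently with probability $r/T$. Prune $I$ if each of its two groups has a probed strong member contained in $I$. This is sound by Lemma 2(a).

Order the strong members of each group by length. A strong interval is missed only if, in one of its groups, it precedes every probed strong member. Each group has at most $T/r$ such members in expectation.

At most $2T^2/r$ intervals are shorter than $2T/r$. The others have $T/r<2^k\le T$, so they lie in $O(T\log r)$ groups. The expected number missed is therefore $O(T^2\log r/r)$. ∎

### Proof of Theorem 2: Compact index

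Take $K=c$. With $A$ and $B$ as in Lemma 1, define
$$a(I)=\min_x \frac{E_I(x)}{N_A(x)},\qquad b(I)=\min_x \frac{E_I(x)}{N_B(x)}.$$
Prune $I$ exactly when both are at least $c\theta$. Since $a(I),b(I)\ge f(I)$, every interval of score at least $c\theta$ is pruned. If $I$ is pruned, then Lemma 1 gives $c\theta N_I(x)\le\frac c2\cdot2E_I(x)$ for every admissible $x$, so $f(I)\ge\theta$.

Within a start group $A$ is fixed, so $a(I)$ is nondecreasing in the length of $I$. The members with $a(I)\ge c\theta$ thus have a common start and a contiguous range of ends, which takes $O(\log T)$ bits to record. The same holds for $b$ and the end groups. The total is $O(S\log T)$ bits. ∎

### Proof of Theorem 4: Best interval

(a) Take $K=c$, probe the shortest member of every group, and return the best. Lemma 2(a), applied to an optimal interval, gives the guarantee.

(b) Fix a small $\delta\in(0,1/4]$. Call a timestamp $h$ a *pivot* for $t$ if, for some power of two $b\le T$, it is a multiple of $b$ with $|h-t|\le2b/\delta$. Each $t$ has $O(\log T)$ pivots.

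For each $h$, classify the starts $s'\le h$ by the pair
$$\big(\lfloor\log_{1+\delta}|[s',h]|\rfloor,\ \lfloor\log_{1+\delta}\mathrm{vol}([s',h])\rfloor\big).$$
Both entries are monotone in $s'$, so there are $O(\log(TW))$ classes. The latest start in each class is a *left marker* of $h$. Define *right markers* symmetrically from the intervals $[h+1,t']$.

Probe the following intervals, whenever they are nonempty, and return the best:

- all intervals shorter than $1/\delta$;
- for each $s$ and each pivot $h$ for $s$, the interval $[s,h]$ and the intervals from $s$ to a right marker of $h$;
- for each $t$ and each pivot $h$ for $t$, the interval $[h+1,t]$ and the intervals from a left marker of $h$ to $t$.

These are $O(T\log T\log(TW))$ probes.

Let $C$ and $I=[s,t]$ be optimal, with $\mu=\mathrm{vol}(C,I)\le\mathrm{vol}(\bar C,I)$. We may assume that $\ell=|I|\ge1/\delta$. Let $b$ be the power of two in $(\delta\ell/2,\delta\ell]$. Let $h$ be a multiple of $b$ within $b/2$ of $s-1+\ell/2$. Then $h$ is a pivot for both $s$ and $t$. The halves $[s,h]$ and $[h+1,t]$ are probed, and each has length at least $(1-\delta)\ell/2$.

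Suppose first that $C$ has at most half of the volume in each half. Its cut and its volume are additive over the halves, so in one half its conductance is at most its conductance in $I$. That half has score at most $(2/(1-\delta))^\alpha f(I)$.

Otherwise, by symmetry, $C$ has more than half of the volume in $[s,h]$, so $\mathrm{vol}([s,h])<2\mu$. Let $s'$ be the left marker in the class of $s$. Passing from $I$ to the probed interval $J=[s',t]$ removes volume at most $\delta\,\mathrm{vol}([s,h])<2\delta\mu$. So both $C$ and $\bar C$ have volume at least $(1-2\delta)\mu$ in $J$. The cut does not increase, and $|J|\ge\ell/(1+\delta)$. Hence $f(J)\le(1+\delta)^\alpha f(I)/(1-2\delta)$.

For small $\delta$, both factors are at most $c$. ∎

### Proof of Lemma 3: Realization

Let $\Delta(t)=\sum_{g\in\Gamma}d_g(t)$. Add one balancing item with $d(t)=2\Delta(t)$ and $e(t)=2\Delta(t)-\sum_{g\in\Gamma}e_g(t)$. Its ratio $e(I)/d(I)$ is at least $1/2$ on every interval.

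Create a hub $h$, and four nodes $g_1,\dots,g_4$ for each item $g$, including the balancing item. At time $t$, join each $g_i$ to $h$ with weight $e_g(t)$. Give the edges $g_1g_2$ and $g_3g_4$ weight $d_g(t)-e_g(t)$. Then $g_i$ has volume $d_g(t)$ and $h$ has volume $8\Delta(t)$.

Let $\rho\le1/2$ be the minimum ratio on $I$. Keeping only the edges at the hub gives
$$E_I(x)\ge\rho\sum_u\mathrm{vol}(u,I)|x_u-x_h|^p\ge\rho D_I(x).$$
Suppose that $g$ attains $\rho$. For $p=1$, the set $\{g_1,g_2\}$ has cut $2e_g(I)$ and volume $2d_g(I)$, and its complement has larger volume. For $p=2$, take $x=(1,1,-1,-1)$ on $g_1,\dots,g_4$ and zero elsewhere. Then $E_I(x)=4e_g(I)$ and $D_I(x)=4d_g(I)$. In both cases the quotient is $\rho$. ∎

### Common setup for Theorems 5–9

Put $M=T^{\lceil\alpha\rceil+2}$, $\omega=T^{-\alpha}M^{-2}$ and $m=\lceil T/2\rceil$. The symbols $\approx$, $\lesssim$ and $\gtrsim$ hide factors $1+o(1)$, uniformly over intervals and instances.

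Every item starts with $d(t)=5M$ and $e(t)=1$ at all times. We modify it in three ways.

- A *burst* at $t$ adds $M^3$ to $d(t)$. An item has one or two bursts.
- A *wall* at $t$ adds $M^4$ to both $d(t)$ and $e(t)$. Walls outside the timeline are omitted.
- A *link* at $t$ adds a chosen weight to $e(t)$ only. The links of an item total at most $4M$, so $e\le d$ still holds.

Within each family below only the links vary, so all its instances have the same node volumes.

An item is *active* on $I$ if $I$ contains at least one of its bursts and none of its walls. If it has $b$ bursts and link weight $L$ in $I$, its ratio is
$$\frac{e(I)}{d(I)}=\frac{|I|+L}{5M|I|+bM^3}\le\frac5{M^2}.\tag{2}$$
An item with a wall in $I$ has ratio at least $1/2$. An item with neither a wall nor a burst in $I$ has ratio at least $1/(5M)$. So if some item is active on $I$, then by Lemma 3, $\gamma(I)$ is the least ratio of an active item. We answer the probe of $I$ with the witness of that item.

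Since $MT^{-\alpha}\ge T^2$, the ratio (2) is $\approx L/(bM^3)$ whenever $L=\Omega(MT^{-\alpha})$.

We also use a standard averaging argument.

**Lemma 4.** *Fix $\theta$, an instance $G_0$ and a set $\mathcal H$ of intervals. Suppose that for each $H\in\mathcal H$ there are two instances with no common correct output, both agreeing with $G_0$ on all volumes and on all probes other than $H$. Then the expected number of probes on $G_0$ is at least $|\mathcal H|/3$.*

*Proof.* Use the same random bits on all three instances. If the run on $G_0$ does not probe $H$, then the three runs coincide, and the algorithm errs on one of the two instances. This has probability at most $2/3$. So each $H$ is probed on $G_0$ with probability at least $1/3$. ∎

### Proof of Theorem 5: Values do not suffice

For each $s\le m$, create a *left item* with a burst at $s$ and a wall at $s-1$. For each $t\ge m$, create a *right item* with a burst at $t$ and a wall at $t+1$. On an interval $[s,t]\ni m$, exactly the left item $s$ and the right item $t$ are active.

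Let $G_0$ have no links. For $H=[s,t]\ni m$, obtain $G_H$ by giving both the left item $s$ and the right item $t$ a link of weight $M$ at time $m$.

An interval that avoids $m$ has the same aggregated graph in $G_0$ and $G_H$. An interval $I\ni m$ other than $H$ still has an active item without a link, so $\gamma(I)=|I|/(5M|I|+M^3)$ in both instances. Thus only the value probe of $H$ distinguishes them.

Set $\theta=2T/M^3$. In $G_0$ we have $f(H)<\theta$. In $G_H$ we have
$$f(H)\ge \frac{T^{-\alpha}}{2M^2}\ge\frac{T^2}{2M^3}\ge c\theta.$$
At least $T^2/4$ intervals contain $m$. Apply Lemma 4 to the pairs $(G_0,G_H)$. ∎

### Proof of Theorem 6: Factor 4 is necessary

For each interval $H=[s,t]\ni m$, create an item $H$. It has one burst at $s$ and one at $t$ (two at the same time if $s=t$), and walls at $s-1$ and $t+1$. It has a link of weight $z_HM$ at time $m$, where $z_H\in[1,4]$.

Let $I\ni m$. Item $I$ is active on $I$ with two bursts. Any other active item $H$ satisfies $I\subsetneq H$, so it has just one burst in $I$. By (2), the ratios on $I$ are
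$$\approx\frac{z_I}{2M^2}\ \text{ for item } I,\qquad\approx\frac{z_H}{M^2}\ \text{ for any other active item } H.\tag{3}$$
Intervals that avoid $m$ do not depend on $z$.

For $\sigma\in(0,1/2)$, put $\kappa=(1+\sigma)(1-\sigma)^{-\alpha}$. Let $\mathcal H$ be the set of intervals of length at least $(1-\sigma)T$. They all contain $m$, and $|\mathcal H|\ge\sigma^2T^2/2$. Choose $\sigma$ so that $c\kappa<4$.

Let $G_0$ have $z\equiv2$. For $H\in\mathcal H$, change only $z_H$: to $1+\sigma$ in $G_H^-$, and to $4$ in $G_H^+$. Consider any $I\ni m$ other than $H$. In all three instances, item $I$ has exactly the same ratio on $I$, which is $\approx1/M^2$. Every other active item has ratio $\gtrsim(1+\sigma)/M^2$. So the probe of $I$ returns the same value and the same witness in all three.

On $H$ itself, (3) gives $f(H)\lesssim\kappa\omega/2$ in $G_H^-$ and $f(H)\gtrsim2\omega$ in $G_H^+$. Let $\theta/\omega$ be a constant strictly between $\kappa/2$ and $2/c$. Then $H$ must be pruned in $G_H^+$ and must not be pruned in $G_H^-$. Lemma 4 gives at least $\sigma^2T^2/6$ probes. ∎

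### Proof of Theorem 7: Factor 2 is necessary

Use the items of the previous proof, now choosing $\sigma$ so that $c\kappa<2$. Let $z_H\in\{1+\sigma,2\}$ be arbitrary for $H\in\mathcal H$, and let $z_H=2$ otherwise. By (3), item $I$ attains the minimum on every $I\ni m$. So the answer to the probe of such an $I$ depends only on $z_I$.

For $H\in\mathcal H$, we have $f(H)\lesssim\kappa\omega/2$ if $z_H=1+\sigma$, and $f(H)\gtrsim\omega$ if $z_H=2$. Let $\theta/\omega$ be a constant strictly between $\kappa/2$ and $1/c$. Then $f(H)<\theta$ in the first case and $f(H)\ge c\theta$ in the second.

(a) A correct pruned set determines $z$. The $2^{|\mathcal H|}$ instances therefore need distinct descriptions.

(b) Take $z\equiv2$. If a run prunes some $H\in\mathcal H$ without probing it, then the same run occurs after $z_H$ is changed to $1+\sigma$, which contradicts soundness. So at least $|\mathcal H|-q$ members of $\mathcal H$ are missed. Take $\beta=\sigma^2/2$. ∎

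### Proof of Theorem 8: Two logarithms

For each $s\le T$, create an item with a burst at $s$ and a wall at $s-1$. It is the only active item on the intervals that start at $s$.

Fix an integer $R\ge4$ with $R^\alpha-1>c\,2^\alpha$. Let $k^*=\Theta(\log T)$ be the largest $k$ with $2R^k\le T/2$. For each $s\le T/2$ and $1\le k\le k^*$, choose any integer $\ell_{s,k}\in(R^k,2R^k]$. Give item $s$ a link of weight $M(R^k/T)^\alpha$ at time $s+\ell_{s,k}-1$. Since $R^\alpha>2$, the links of an item total at most $2M$. The number of instances is
$$\Lambda=R^{\lfloor T/2\rfloor k^*(k^*+1)/2}=2^{\Omega(T\log^2T)}.$$

Let $I$ start at $s\le T/2$ and have length $\ell\in(R^k,2R^k]$, where $1\le k\le k^*$.

- If $\ell\ge\ell_{s,k}$, then $I$ contains the $k$-th link, so $f(I)\gtrsim2^{-\alpha}\omega$.
- If $\ell<\ell_{s,k}$, then $I$ contains only earlier links. Their total is at most $M(R^k/T)^\alpha/(R^\alpha-1)$, so $f(I)\lesssim\omega/(R^\alpha-1)$.

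Let $\theta/\omega$ be a constant strictly between $1/(R^\alpha-1)$ and $2^{-\alpha}/c$. Then a correct pruned set determines every $\ell_{s,k}$. This proves the storage bound.

The ranges $(R^k,2R^k]$ are disjoint. So for any fixed interval, the presence of at most one link of its active item depends on the instance, and its probe has at most two possible answers. With its random bits fixed, an algorithm making at most $q$ probes therefore has at most $2^q$ outputs on this family. Some choice of the bits succeeds on at least $2\Lambda/3$ instances, and these need distinct outputs. Hence $q\ge\log_2(2\Lambda/3)$. ∎

### Proof of Theorem 9: Best interval, lower bound

Put $\tau=2^{\min(\alpha,1)}$ and fix $\zeta\in(c,\tau)$. For $y\in[0,1]$ let
$$F(y)=\frac{y^\alpha}{y^\alpha+(1-y)^\alpha}.$$
This function increases from 0 to 1 and satisfies $F(1-y)=1-F(y)$. Its denominator is at most $\max(2^{1-\alpha},1)=2/\tau$, so $F(y)\ge\tau y^\alpha/2$.

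For every interval $H$, create an item with two bursts and two walls, placed as in the proof of Theorem 6. Spread its links over $H$ so that, for each $k\le|H|$, the first $k$ timestamps of $H$ carry total weight
$$z_HM\,(|H|/T)^\alpha\,F(k/|H|),\qquad z_H\in\{1,\zeta\}.$$
By the symmetry of $F$, the last $k$ timestamps carry the same weight.

Item $H$ is active exactly on the prefixes and suffixes of $H$. On $H$ itself, its ratio times $|H|^{-\alpha}$ is $\approx z_H\omega/2$. On a proper prefix or suffix $I$, it has one burst and link weight at least $z_HM(|I|/T)^\alpha\tau/2$. There its ratio times $|I|^{-\alpha}$ is $\gtrsim\tau\omega/2$.

Since $\zeta<\tau$, item $I$ attains the minimum on every interval $I$. Thus $f(I)\approx z_I\omega/2$, and the answer to the probe of $I$ depends only on $z_I$.

Let $G_0$ have $z\equiv\zeta$, and let $G_H$ differ from it only in $z_H=1$. Since $\zeta>c$, the only correct output on $G_H$ is $H$. A run on $G_0$ that neither probes nor outputs $H$ also occurs on $G_H$, where it fails. So on $G_0$, each interval is probed or output with probability at least $2/3$. Summing over all $T(T+1)/2$ intervals, the expected number of probes is at least $T^2/3-1$. ∎
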